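\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\hP}{\hat P}
\newcommand{\tP}{\tilde P}
\newcommand{\DD}{\mathbb D}
\newcommand{\LL}{\mathbb L}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\bar{\mathbf X}}
\newcommand{\bz}{\mathbf z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{center}
{\Large\bf Jackknife empirical likelihood with general survey designs:\\[2mm] sharp thresholds for Wilks' theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
We study U-statistic parameters under arbitrary fixed-size designs whose weights are $O(N/n)$ and whose design effects are bounded. We ask when a nondegenerate central limit theorem for a Horvitz--Thompson mean implies Wilks' theorem for a design-weighted jackknife pseudo-empirical likelihood, the effective sample size being known or consistently estimated. For $\beta$-H\"older kernels of degree $m$ and data in $[0,1]^D$, the implication holds at every sampling fraction if $\beta>D(m-1)/(2m)$. For smaller $\beta$ it can fail, and no estimator need be root-$n$ consistent, even if all Horvitz--Thompson means behave asymptotically as under stratified random sampling. We determine the worst-case rate of estimation and its dependence on the sampling fraction. For piecewise constant semialgebraic kernels, the implication holds when $D\le2$. In every dimension $D\ge3$ it can fail for the proportion of pairs within unit distance, whose worst-case rate is exactly $n^{-2/(D+1)}$ when $D$ is odd.

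\medskip
\noindent{\bf MR Subject Classification}\quad 62D05, 62G20, 62C20

\section{Introduction}
Many quantities reported from surveys are averages over pairs or larger groups of units. Variances, Gini's mean difference, probability weighted moments and rank correlations are examples. The empirical likelihood of Owen (1988, 1990) \cite{Owen88,Owen90} offers confidence intervals without a parametric model, provided that its likelihood ratio has a chi-square limit. This property is known as Wilks' theorem.

The survey version of the method goes back to Hartley and Rao (1968) \cite{HR} and Chen and Qin (1993) \cite{CQ}. Chen and Sitter (1999) \cite{CS} accommodated unequal probabilities through a pseudo-empirical likelihood. Wu and Rao (2006) \cite{WR} proved Wilks' theorem for a mean after adjusting by the design effect, and Rao and Wu (2010) \cite{RW} gave a Bayesian treatment. These arguments use the design only through the behaviour of linear estimators.

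For independent data, Jing et al.\ (2009) \cite{JYZ} handled U-statistics by applying empirical likelihood to jackknife pseudo-values. Shang and Chen (2023) \cite{SC} proposed the same reduction for general unequal probability designs. Their proof applies a Horvitz--Thompson central limit theorem to the pseudo-values, which raises two difficulties. First, their pseudo-values are unweighted, and the resulting estimator can be inconsistent (Example \ref{ex1}). This is easily repaired. Second, pseudo-values depend on the whole sample, so a theorem about fixed study variables does not apply to them. The question left open is whether the linear theory of a design determines its theory for U-statistics.

Earlier work on nonlinear statistics assumes more structure. Hoeffding (1948) \cite{Hoe} treated independent observations, Nandi and Sen (1963) \cite{NS} simple random sampling, and Tsyawo (2026) \cite{Tsy} clustered and weakly dependent data. Boistard et al.\ (2017) \cite{BLR} passed from linear to functional limit theorems under conditions on inclusion probabilities up to order four. Closest in aim are Han and Wellner (2021) \cite{HW} and, for U-processes, Han (2022) \cite{Han}. They work with an independent superpopulation and inclusion probabilities bounded away from zero. In the negative direction, Chen (2026) \cite{Chen} used projective planes to show that second-order inclusion probabilities do not imply asymptotic normality of a total. Here we grant that normality and ask what follows from it.

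In this article the population is fixed and the sampling fraction may vanish. We assume weights of order at most $N/n$, bounded design effects, and a nondegenerate central limit theorem for one linear estimator. The answer then depends on the kernel, and we find two sharp thresholds. For H\"older kernels of degree $m$ in dimension $D$, the critical smoothness is $D(m-1)/(2m)$ when the sampling fraction is unrestricted. For piecewise constant semialgebraic kernels, Wilks' theorem always holds in dimensions one and two, and can fail from dimension three onwards. Our lower bounds use specially constructed designs, but they apply to every estimator, even one that knows the design completely. To our knowledge these thresholds and the accompanying rates are new.

Section 2 defines the likelihood ratios. Section 3 states the Wilks theorems and the two thresholds. Examples are given in Section 4 and concluding remarks in Section 5. The Appendix contains all proofs.

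\section{Methodology}
Consider a sequence of populations $U=\{1,\dots,N\}$ and samples $s\subset U$ of fixed size $n\to\infty$. The index $\nu$ of the sequence is usually suppressed. Unit $i$ has a nonrandom value $y_i$, an inclusion probability $\pi_i$ and a design weight $d_i=1/\pi_i$. For a function $f$ on $U$, write
\[
Pf=\frac1N\sum_{i\in U}f_i,\qquad \hP f=\frac1N\sum_{i\in s}d_if_i .
\]
We denote product measures by $P^j$ and $\hP^j$, and design variance by $V_p$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on $U^j$ refer to $P^j$.

Let $h$ be a symmetric kernel of fixed degree $m\ge2$, also regarded as a function on $U^m$. The parameter and its influence values are
\[
\theta=\binom Nm^{-1}\sum_{i_1<\dots<i_m}h(y_{i_1},\dots,y_{i_m}),\qquad
v_i=m\{P^{m-1}h(i,\cdot)-P^mh\}.
\]

\subsection{Jackknife empirical likelihood with basic design weights}
For positive weights $\omega=(\omega_i)_{i\in s}$ summing to one, define
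\[
T(\omega)=\frac{\sum\omega_{i_1}\cdots\omega_{i_m}h(y_{i_1},\dots,y_{i_m})}{\sum\omega_{i_1}\cdots\omega_{i_m}},\qquad
\hat V_i(\omega)=\frac{T(\omega)-(1-\omega_i)T^{(-i)}(\omega)}{\omega_i}.
\]
The sums run over the $m$-subsets of $s$, and $T^{(-i)}$ omits those containing $i$. Equal weights give the ordinary pseudo-values. The factor $1-\omega_i$ is that of the weighted jackknife in Berger and Skinner (2005) \cite{BS}. For vectors $u_i$, put
\[
\cR(\omega,u)=2\inf\Big\{\sum_{i\in s}\omega_i\log\frac{\omega_i}{p_i}:\ p_i>0,\ \sum_{i\in s}p_i=1,\ \sum_{i\in s}p_iu_i=0\Big\},
\]
with $\inf\emptyset=\infty$. Let $\tilde d_i=d_i/\sum_{j\in s}d_j$, $T_n=T(\tilde d)$ and $\hat V_i=\hat V_i(\tilde d)$. The jackknife pseudo-empirical log-likelihood ratio is
\[
\hat r_{JEL}(\theta)=n^*\,\cR(\tilde d,\hat V-\theta),\qquad n^*=Pv^2/V_p(\hP v).
\]
The effective sample size $n^*$ is held fixed when this ratio is inverted to give an interval.

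Suppose next that an auxiliary vector $\bx_i$ of fixed dimension has known population mean $\bX$. Let $\Sigma$ be its population covariance matrix, $B=\Sigma^{-1}P\{(\bx-\bX)v\}$ and $r_i=v_i-B'(\bx_i-\bX)$. The ratio becomes
\[
\tilde r_{JEL}(\theta)=\frac{Pr^2}{V_p(\hP r)}\Big\{\cR\big(\tilde d,(\bx-\bX,\hat V-\theta)\big)-\cR(\tilde d,\bx-\bX)\Big\}.
\]

\subsection{Jackknife empirical likelihood with calibration weights}
Let $\bar\bx$ and $\hat\Sigma$ be the sample mean and covariance of $\bx$ under the weights $\tilde d_i$. The regression calibration weights are
\[
\tilde w_i=\tilde d_i\{1+(\bX-\bar\bx)'\hat\Sigma^{-1}(\bx_i-\bar\bx)\}.
\]
Under the conditions below they are positive with probability tending to one. Using them in both the jackknife and the likelihood gives
\[
\breve r_{JEL}(\theta)=\frac{Pv^2}{V_p(\hP r)}\,\cR\big(\tilde w,\hat V(\tilde w)-\theta\big).
\]

\section{Main results}
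We first give sufficient conditions for Wilks' theorem, and then show that they are sharp for two classes of kernels.

\subsection{Wilks' theorem without auxiliary population information}
A function on $U^m$ has \emph{rank at most $K$} if it lies in $\mathcal V^{\otimes m}$ for some space $\mathcal V$ of functions on $U$ that contains the constants and has dimension at most $K$. Every function has rank at most $N$. Let
\[
\gamma=\limsup\ \log N/\log n\in[1,\infty],
\]
and let $L=L_n\ge1$ satisfy $L=O(n^\epsilon)$ for every $\epsilon>0$. The regularity conditions are as follows.

\medskip\noindent{\bf (C1)}\quad $\pi_i\ge c_0n/N$ for all $i$, for a constant $c_0>0$.

\medskip\noindent{\bf (C2)}\quad $V_p(\hP f)\le C_0Pf^2/n$ for every function $f$ on $U$, for a constant $C_0$.

\medskip\noindent{\bf (C3)}\quad $\|h\|_2=O(1)$ and $\max_{U^m}|h|\le L$. There are constants $a,b>0$ such that, for every $K\ge1$, some functions $h_K^-\le h\le h_K^+$ of rank at most $K$ satisfy
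\begin{equation}\label{br}
\|h_K^+-h_K^-\|_1\le LK^{-a},\qquad \|h_K^+-h_K^-\|_2\le LK^{-b},
\end{equation}
and
\begin{equation}\label{ab}
2b\kappa>(m-1)(\kappa-1),\qquad\text{where }\kappa=\min\{1/(2a),\gamma\}.
\end{equation}

\noindent{\bf (C4)}\quad $\liminf nV_p(\hP v)>0$, and $\hP v/V_p(\hP v)^{1/2}$ converges in distribution to $N(0,1)$.

\medskip
Condition (C2) is what we mean by bounded design effects. It involves inclusion probabilities of orders one and two only. Under (C1) it holds if $|\pi_{ij}-\pi_i\pi_j|\le C\pi_i\pi_j/n$ for $i\ne j$. By the Sen--Yates--Grundy formula it also holds, with $C_0=2/c_0$, whenever $\pi_{ij}\le\pi_i\pi_j$, as in Rao--Sampford sampling. Condition (C3) involves the design only through $n$. Condition (C4) concerns one fixed variable; see \cite{Haj,Ber} for sufficient conditions under rejective and Rao--Sampford sampling.

\begin{thm}\label{t1}
Under {\rm (C1)--(C3)},
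\begin{equation}\label{lin}
T_n-\theta=\hP v+o_p(n^{-1/2}),\qquad \sum_{i\in s}\tilde d_i(\hat V_i-\theta-v_i)^2=o_p(1).
\end{equation}
If {\rm (C4)} also holds, then $\hat r_{JEL}(\theta)$ converges in distribution to $\chi_1^2$.
\end{thm}

Any ratio-consistent estimator may replace $n^*$. For instance, take a variance estimator that is a quadratic form in the sampled values of $f$, is bounded in absolute value by $C\hP f^2/n$, and is ratio-consistent for $f=v$. By \eqref{lin}, it remains so when $\hat V_i-T_n$ is substituted for $v_i$. Likewise $\sum\tilde d_i(\hat V_i-T_n)^2$ is consistent for $Pv^2$.

\subsection{Wilks' theorem with auxiliary population information}
We replace (C4) by the following condition.

\medskip\noindent{\bf (C5)}\quad $\max_i|\bx_i|\le L$, the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and (C4) holds with $r$ in place of $v$.

\begin{thm}\label{t2}
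Under {\rm (C1)--(C3)} and {\rm (C5)}, both $\tilde r_{JEL}(\theta)$ and $\breve r_{JEL}(\theta)$ converge in distribution to $\chi_1^2$.
\end{thm}

\subsection{The threshold for smooth kernels}
Let $y_i\in[0,1]^D$. The H\"older class $C^\beta$ consists of kernels with bounded derivatives up to order $j=\lceil\beta\rceil-1$, those of order $j$ being $(\beta-j)$-H\"older. Put
\[
\beta^*=\frac{D(m-1)}2\min\Big\{\frac1m,\ 1-\frac1\gamma\Big\},\qquad K_*=\min\{N,\ n^{m/(m-1)}\},
\]
\[
\rho_n=n^{-1/2}\Big\{1+K_*^{-\beta/D}(K_*/n)^{(m-1)/2}\Big\}.
\]
An \emph{estimator} is any function of the labels and values of the sampled units; it may depend on the design and the kernel. The \emph{reference design} selects one unit uniformly and independently from each of $n$ strata of equal size. We write $\hP_0$ for its version of $\hP$.

\begin{thm}\label{t3}
Fix $m\ge2$, $D\ge1$ and $\beta>0$. There is a constant $c>0$ for which the following hold.

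{\rm (a)} Under {\rm (C1)} and {\rm (C2)}, $T_n-\theta=O_p(\rho_n)$, uniformly over populations and over kernels of bounded $C^\beta$ norm. If $\beta>\beta^*$, such kernels satisfy {\rm (C3)}.

{\rm (b)} Let $n\ge2^{m+1}$ and $N\ge2n$ be powers of two. There are a design with the same $\pi_i$ and $\pi_{ij}$ as the reference design, and a kernel of $C^\beta$ norm at most one, such that every estimator satisfies $\Pr(|\hat\theta-\theta|\ge c\rho_n)\ge c$ for some population.

{\rm (c)} Let $\gamma\in(1,\infty]$ and $\beta<\beta^*$. There are a single kernel $h\in C^\beta$, a sequence of designs with $\log N/\log n\to\gamma$, and families of populations with these properties.
\begin{itemize}
\item[\rm(i)] The designs have the same $\pi_i$ and $\pi_{ij}$ as the reference design. They can be coupled with it so that $E(\hP f-\hP_0f)^2\le o(1)V_p(\hP_0f)$, uniformly over all $f$.
\item[\rm(ii)] Every sequence of populations from the families satisfies {\rm (C1), (C2)} and {\rm (C4)}.
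\item[\rm(iii)] For large $n$, every estimator satisfies $\Pr(|\hat\theta-\theta|\ge\rho_n/\log n)\ge c$ for some population in the family, and $\rho_n\ge n^{-1/2+\epsilon}$ for a fixed $\epsilon>0$.
\item[\rm(iv)] Along some sequence of these populations, $\hat r_{JEL}(\theta)$ is not bounded in probability.
\end{itemize}
\end{thm}

Thus $T_n$ attains the best rate that can be guaranteed under (C1) and (C2). When $N\ge n^{m/(m-1)}$, that rate is $n^{-1/2}+n^{-\beta m/\{D(m-1)\}}$. By (i), every central limit theorem for a Horvitz--Thompson mean under the reference design also holds under the designs in (c). Assuming normality for more study variables therefore cannot remove the threshold.

\subsection{The threshold for semialgebraic kernels}
Now let $y_i\in\mathbb R^D$ be arbitrary. Call $h$ a \emph{semialgebraic step kernel} if it is a fixed function of the signs of finitely many fixed polynomials in $(y_1,\dots,y_m)$.

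\begin{thm}\label{t4}
{\rm (a)} Let $h$ be a semialgebraic step kernel. If $D\le2$, then {\rm (C3)} holds for every degree $m$ and every sequence of populations. If $D\ge3$ and $m=2$, then $T_n-\theta=O_p(n^{-2/(D+1)})$ under {\rm (C1)} and {\rm (C2)}, uniformly over populations.

{\rm (b)} Let $D\ge3$, $k=\lfloor(D+1)/2\rfloor$ and $h(y,y')=1\{|y-y'|\le1\}$. There are $c>0$ and a sequence of equal probability designs satisfying {\rm (C2)} with $C_0=3$, such that every estimator satisfies
\[
\Pr(|\hat\theta-\theta|\ge cn^{-1/k})\ge1/2
\]
for some population. For odd $D$ this matches the rate in {\rm (a)}.

{\rm (c)} For the kernel and designs in {\rm (b)}, and any $t,\epsilon>0$, some sequence of populations satisfies {\rm (C4)} and has $\limsup\Pr\{\hat r_{JEL}(\theta)\le t\}\le\epsilon$.
\end{thm}

In three dimensions, then, $T_n$ is still root-$n$ consistent for the kernel in (b), but the interval can have arbitrarily small coverage at any nominal level.

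\section{Examples}
The first two examples are those simulated in \cite{SC}.

\begin{ex}\label{ex1}
For the variance, $h=(y-y')^2/2$ has rank at most three. Hence (C3) holds if $Py^4=O(1)$ and $\max|y_i|=O(n^\epsilon)$ for every $\epsilon>0$. In contrast, the unweighted pseudo-values of \cite{SC} equal $\{n(y_i-\bar y)^2-s_y^2\}/(n-2)$, where $\bar y$ and $s_y^2$ are the unweighted sample mean and variance. Suppose $y$ is bounded, $\pi_i\le Cn/N$, and (C1) and (C2) hold. Then $\bar y=n^{-1}\sum_U\pi_iy_i+o_p(1)$, so the $\tilde d$-weighted mean of those pseudo-values is
\[
\theta+\Big(Py-n^{-1}\sum_{i\in U}\pi_iy_i\Big)^2+o_p(1).
\]
This is why the weights must enter before a unit is deleted.
\end{ex}

\begin{ex}
The kernels $\max(y,y')/2$ of the probability weighted moment and $|y-y'|$ of Gini's mean difference are Lipschitz. Dividing the range of $y$ into $K$ equal intervals gives \eqref{br} with $a=b=1$. Thus (C3) holds at every sampling fraction if $Py^2=O(1)$ and $\max|y_i|=O(n^\epsilon)$ for every $\epsilon>0$.
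\end{ex}

\begin{ex}
Kendall's tau, the U-statistic form of Spearman's rho, planar simplicial depth at a fixed point, and the proportion of pairs of planar locations within a given distance all have semialgebraic step kernels with $D=2$. They satisfy (C3) with no condition on the population, and ties are allowed.
\end{ex}

\begin{ex}
Every Lipschitz kernel of degree two on $[0,1]^D$ satisfies (C3) if $D\le3$. For $D\ge5$ the same is true when $\gamma<D/(D-2)$, while Wilks' theorem can fail when $\gamma>D/(D-2)$. For $D\ge5$ and $N\ge n^2$, the worst-case rate is $n^{-2/D}$.
\end{ex}

\section{Conclusion}
Under (C1) and (C2), design-weighted pseudo-values may be treated as a fixed study variable for sufficiently smooth kernels, and for semialgebraic step kernels in at most two dimensions. No inclusion probability of order three or more is needed. Beyond these thresholds the reduction can fail, and the failure can reflect information that is missing from the sample. The counterexamples show the limits of these general assumptions. They do not assert failure under any standard design.

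Two boundary questions remain. We have not decided Wilks' theorem at $\beta=\beta^*$. For even $D\ge4$, we have only placed the worst-case rate for the distance kernel between $n^{-2/D}$ and $n^{-2/(D+1)}$.

\section*{Appendix}
Constants $c,C>0$ may change from line to line. Put $G=\hP-P$ and $\tP=\hP/\hP1$. By (C1) and (C2), $\hP1=1+O_p(n^{-1/2})$ and $\max\tilde d_i=O_p(1/n)$. For $f$ on $U^m$, define
\[
\DD f=\hP^mf-P^mf,\qquad \LL f=\sum_{j=0}^{m-1}(P^j\otimes G\otimes P^{m-1-j})f.
\]
Condition (C2) gives $E(\LL f)^2\le C\|f\|_2^2/n$.

\begin{lem}\label{l1}
Assume {\rm (C2)}, and let $f$ have rank at most $K$. Then
\begin{equation}\label{A1}
E|\DD f|^{2/m}\le C\big\{(1+K/n)^{(m-1)/2}n^{-1/2}\|f\|_2\big\}^{2/m}.\tag{A1}
\end{equation}
If $K=o(n)$ and $\|f\|_2=O(1)$, then
\begin{equation}\label{A2}
\DD f=\LL f+o_p(n^{-1/2}),\qquad \int\{(\hP^{m-1}-P^{m-1})f(i,\cdot)\}^2\,d\hP(i)=o_p(1).\tag{A2}
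\end{equation}
\end{lem}

\begin{proof}
Let $f\in\mathcal V^{\otimes m}$, take a $P$-orthonormal basis $(\phi_l)$ of $\mathcal V$, and set $\hat\phi=\sum_l(\hP\phi_l)\phi_l$. Then $\hP g=P(\hat\phi g)$ for $g\in\mathcal V$. Since $1\in\mathcal V$,
\[
E\|\hat\phi-1\|_2^2=\sum_lE(G\phi_l)^2\le C_0K/n.
\]
For $u\in U^j$ put $Z_j(u)=(G\otimes P^{m-1-j})f(u,\cdot)$. Then $Z_j\in\mathcal V^{\otimes j}$, and applying (C2) for each $u$ gives $E\|Z_j\|_2^2\le C_0\|f\|_2^2/n$. By telescoping,
\[
\DD f=\sum_{j=0}^{m-1}\hP^jZ_j=\sum_{j=0}^{m-1}P^j(\hat\phi^{\otimes j}Z_j).
\]
The $j$th term is at most $\|\hat\phi\|_2^j\|Z_j\|_2$ in absolute value. By H\"older's inequality, its absolute moment of order $2/m$ is at most $(E\|\hat\phi\|_2^2)^{j/m}(E\|Z_j\|_2^2)^{1/m}$. This proves \eqref{A1}.

If $K=o(n)$, then $\|\hat\phi^{\otimes j}-1\|_2=o_p(1)$ for each $j$. The first part of \eqref{A2} follows from $\DD f-\LL f=\sum_jP^j\{(\hat\phi^{\otimes j}-1)Z_j\}$. The integral in the second part is at most
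\[
\|\hat\phi^{\otimes(m-1)}-1\|_2^2\int\|f(i,\cdot)\|_2^2\,d\hP(i),
\]
and the last integral has expectation $\|f\|_2^2$.
\end{proof}

\begin{lem}\label{l2}
Let $W=\sum_{i\in s}\omega_i\delta_i$, with $\max\omega_i=O_p(1/n)$, and let $|h|\le L$. Then $T(\omega)=W^mh+O_p(L/n)$ and, uniformly in $i\in s$,
\[
\hat V_i(\omega)=W^mh+m\{W^{m-1}h(i,\cdot)-W^mh\}+O_p(L/n).
\]
In particular, $\sum\omega_i\hat V_i(\omega)=W^mh+O_p(L/n)$ and $\max|\hat V_i(\omega)|=O_p(L)$.
\end{lem}

\begin{proof}
Draw $m$ indices independently from $W$. They are distinct with probability $1-O_p(1/n)$, and $T(\omega)$ is the mean of $h$ given that event. Given distinctness, $i$ is drawn with probability $\alpha_i=m\omega_i\{1+O_p(1/n)\}$. Given also that $i$ is drawn, the mean of $h$ is $\bar h_i=W^{m-1}h(i,\cdot)+O_p(L/n)$. Since $T=\alpha_i\bar h_i+(1-\alpha_i)T^{(-i)}$,
\[
\hat V_i(\omega)=T+\frac{(1-\omega_i)\alpha_i}{\omega_i(1-\alpha_i)}(\bar h_i-T).
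\]
The fraction is $m+O_p(1/n)$, and all the error terms are uniform in $i$.
\end{proof}

The first part of the next lemma is the usual expansion of empirical likelihood \cite{Owen90,WR}.

\begin{lem}\label{l3}
Put $\bar u=\sum\omega_iu_i$ and $S=\sum\omega_iu_iu_i'$. If $\bar u=O_p(n^{-1/2})$, $\max|u_i|=o_p(n^{1/2})$, and $S,S^{-1}=O_p(1)$, then $\cR(\omega,u)=\bar u'S^{-1}\bar u+o_p(1/n)$. For any scalars $u_i$, not all zero,
\begin{equation}\label{A3}
\cR(\omega,u)\ge\bar u^2/\max u_i^2.\tag{A3}
\end{equation}
\end{lem}

\begin{proof}
For fixed $M$, uniformly on $|\lambda|\le Mn^{-1/2}$,
\[
F(\lambda):=\sum\omega_i\log(1+\lambda'u_i)=\lambda'\bar u-\tfrac12\lambda'S\lambda+o_p(1/n).
\]
For large $M$, with probability arbitrarily close to one, this ball contains $S^{-1}\bar u$ and $F$ is negative on its boundary. Then $F$ has an interior maximizer $\hat\lambda$, and stationarity shows that $p_i=\omega_i/(1+\hat\lambda'u_i)$ is feasible. For any feasible $p$, Jensen's inequality gives $\sum\omega_i\log\{p_i(1+\hat\lambda'u_i)/\omega_i\}\le0$. Hence $\cR=2F(\hat\lambda)$, which proves the expansion. For \eqref{A3}, every feasible $p$ satisfies $|\bar u|\le\max|u_i|\sum|\omega_i-p_i|$, and Pinsker's inequality applies.
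\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Subtracting a constant from $h$, assume $P^mh=0$. Then $\theta=O(L/N)$ and $\LL h=\hP v$. Take $h_K^\pm=h$ whenever $K\ge N$.

Let $K_j=2^jK_0$ for $0\le j\le J$. Because $\hP$ is a positive measure, $\hP^mh_{K_J}^-\le\hP^mh\le\hP^mh_{K_J}^+$. Therefore
\begin{equation}\label{A4}
\DD h_{K_0}^--\Gamma\le\DD h\le\DD h_{K_0}^++\Gamma,\tag{A4}
\end{equation}
where
\[
\Gamma=\|h_{K_J}^+-h_{K_J}^-\|_1+\Gamma',\qquad \Gamma'=\sum_\pm\sum_{j=1}^J|\DD(h_{K_j}^\pm-h_{K_{j-1}}^\pm)|.
\]
The $j$th difference has rank at most $2K_j$ and $L^2$ norm at most $CLK_j^{-b}$. As $2/m\le1$, \eqref{A1} yields
\begin{equation}\label{A5}
E(\Gamma')^{2/m}\le C\sum_{j=1}^J\big\{Ln^{-1/2}K_j^{-b}(1+K_j/n)^{(m-1)/2}\big\}^{2/m}.\tag{A5}
\end{equation}

By \eqref{ab}, there is $\kappa'>\max(\kappa,1)$ with $2b\kappa'>(m-1)(\kappa'-1)$. Take $K_0=\lceil n^{1/2}\rceil$ and $K_J\in[n^{\kappa'},2n^{\kappa'})$. The convex function $x\mapsto-bx+(m-1)(x-1)_+/2$ is negative at $1/2$ and at $\kappa'$. So each expression in braces in \eqref{A5} is $O(n^{-1/2-\epsilon})$ for a fixed $\epsilon>0$. Since $J=O(\log n)$, we get $\Gamma'=o_p(n^{-1/2})$. The other term of $\Gamma$ is eventually zero if $\kappa=\gamma$, and is at most $Ln^{-a\kappa'}=o(n^{-1/2})$ if $\kappa=1/(2a)$.

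Since $\|h_{K_0}^\pm-h\|_2\to0$, \eqref{A2} gives $\DD h_{K_0}^\pm=\LL h+o_p(n^{-1/2})$. Thus \eqref{A4} implies $\hP^mh=\hP v+o_p(n^{-1/2})$, and the same holds for $\tP^mh$. Lemma \ref{l2} gives the first part of \eqref{lin}, both for $T_n$ and for $\tP\hat V$.

Positivity also gives
\[
|(\hP^{m-1}-P^{m-1})h(i,\cdot)|\le P^{m-1}(h_{K_0}^+-h_{K_0}^-)(i,\cdot)+\sum_\pm|(\hP^{m-1}-P^{m-1})h_{K_0}^\pm(i,\cdot)|.
\]
The squared $L^2(\hP)$ norm of the first term on the right has expectation at most $\|h_{K_0}^+-h_{K_0}^-\|_2^2\to0$. The other terms are covered by \eqref{A2}. Hence
\begin{equation}\label{A6}
\sum_{i\in s}\tilde d_i\{m\tP^{m-1}h(i,\cdot)-v_i\}^2=o_p(1),\tag{A6}
\end{equation}
and Lemma \ref{l2} gives the second part of \eqref{lin}.

Finally, $V_p(\hP v^2)\le CL^4/n\to0$, so $\tP(\hat V-\theta)^2=Pv^2+o_p(1)$. By (C2)--(C4), both $Pv^2$ and $n^*/n$ are bounded away from zero and infinity. Lemma \ref{l3} now gives $\hat r_{JEL}(\theta)=(\hP v)^2/V_p(\hP v)+o_p(1)$, and (C4) completes the proof.
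\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Again assume $P^mh=0$, and note that $B=O(1)$. An invertible linear change of the constraints leaves $\cR$ unchanged, so we may use
\[
u_i=\big(\bx_i-\bX,\ \hat V_i-\theta-B'(\bx_i-\bX)\big).
\]
By the preceding proof, the last coordinate of $\tP u$ is $\hP r+o_p(n^{-1/2})$. By \eqref{lin}, (C2) and $P\{(\bx-\bX)r\}=0$, we have $\tP uu'=\operatorname{diag}(\Sigma,Pr^2)+o_p(1)$. Also $Pr^2\ge c$ by (C2) and (C5). Applying Lemma \ref{l3} to both terms of $\tilde r_{JEL}$ and subtracting gives
\[
\tilde r_{JEL}(\theta)=(\hP r)^2/V_p(\hP r)+o_p(1).
\]

For the calibration weights, write $\tilde w_i=\tilde d_i(1+e_i)$ and $W=\sum\tilde w_i\delta_i$. Then $\max|e_i|=O_p(Ln^{-1/2})$. Expanding the product of the weights and using \eqref{A6},
\begin{align*}
W^mh&=\tP^mh+m\sum_{i\in s}\tilde d_ie_i\,\tP^{m-1}h(i,\cdot)+O_p(L^3/n)\\
&=\hP v+(\bX-\bar\bx)'B+o_p(n^{-1/2})=\hP r+o_p(n^{-1/2}).
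\end{align*}
Moreover $(W^{m-1}-\tP^{m-1})h(i,\cdot)=O_p(L^2n^{-1/2})$ uniformly in $i$. By Lemma \ref{l2}, $\hat V(\tilde w)-\theta$ therefore has $W$-mean $\hP r+o_p(n^{-1/2})$ and second moment $Pv^2+o_p(1)$, where $Pv^2\ge Pr^2\ge c$. Lemma \ref{l3} gives the same expansion for $\breve r_{JEL}$ as for $\tilde r_{JEL}$. Both limits follow from (C5).
\end{proof}

The lower bounds compare a population with a second one made of copies of a single sample. Suppose part of the population consists of strata $\{z\}\times F$, $z\in Z$, where $F$ is a finite abelian group. Let $\cC$ be a subgroup of $F^Z$. The design draws $\sigma$ uniformly from $\cC$ and selects the units $(z,\sigma_z)$. Any other units have fixed values and are sampled independently of $\sigma$. Given values $\xi(z,t)$, define populations by
\begin{equation}\label{A7}
y_{(z,t)}=\xi(z,\tau t+g_z),\qquad\tau\in\{0,1\},\quad g\in\cC.\tag{A7}
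\end{equation}
When $\tau=1$ the values are merely permuted, so the parameter $\theta_1$ does not depend on $g$. Write $\theta_0(g)$ for the parameter when $\tau=0$.

\begin{lem}\label{l4}
If $\tau$ and $g$ are independent and uniform, every estimator satisfies
\[
\Pr(|\hat\theta-\theta|\ge\Delta/2)\ge\tfrac12\Pr\{|\theta_0(g)-\theta_1|\ge\Delta\},\qquad\Delta>0.
\]
\end{lem}

\begin{proof}
The element $g'=\tau\sigma+g$ is uniform on $\cC$ and independent of $(\tau,\sigma)$. The data are determined by $\sigma$, $g'$ and the sample of the other units. Given these, $\theta$ equals $\theta_1$ or $\theta_0(g')$ with probability one half each. If the two values differ by at least $\Delta$, then $\hat\theta$ misses one of them by at least $\Delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Step 1: upper bounds.} Suppose $|h|\le L$ and \eqref{br} holds with $L$ constant. For $1\le K\le n^2$, use \eqref{A4} and \eqref{A5} with $K_0=1$ and $K_J\in[K,2K)$. The $j$th expression in braces is at most
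\[
Cn^{-1/2}\{K_j^{-b}+K_j^{(m-1)/2-b}n^{-(m-1)/2}\}.
\]
The first terms decrease geometrically. The second terms either increase geometrically, or are all at most $n^{-1/2}$ and are $O(\log n)$ in number. Together with Lemma \ref{l2}, this gives
\begin{equation}\label{A8}
T_n-\theta=O_p\big\{n^{-1/2}+n^{-1/2}K^{-b}(K/n)^{(m-1)/2}+K^{-a}1(K<N)\big\},\tag{A8}
\end{equation}
with constants depending only on $m,a,b,L,c_0,C_0$.

By Jackson's theorem, a function in $C^\beta$ is uniformly within $C\ell^{-\beta}$ of a polynomial of degree less than $\ell$ in each scalar variable. That polynomial has rank at most $\ell^D$. Adding and subtracting the error bound gives \eqref{br} with $a=b=\beta/D$. Taking $K=K_*$ in \eqref{A8} gives the rate $\rho_n$. For these exponents, \eqref{ab} is equivalent to $\beta>\beta^*$. This proves (a).

\emph{Step 2: a pairwise independent selection.} Let $n_0$ and $q\ge2$ be powers of two with $\eta:=q^{m-1}/n_0\le1/2$. Let $Z$ be the field of order $n_0$, let $F$ be an $\mathbb F_2$-space of order $q$, and let $\varpi:Z\to F$ be linear and onto. We use the standard hash family (compare \cite{CW})
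\[
\cC=\{g:\ g_z=\varpi(uz)+w,\ u\in Z,\ w\in F\}\cong Z\times F.
\]
The coordinates of a uniform $g\in\cC$ are uniform and pairwise independent.

For $\bz=(z_1,\dots,z_m)$, let $E_\bz$ be conditional expectation on $\cC$ given $(g_{z_1},\dots,g_{z_m})$. It is the projection onto the span of the characters $\prod_l\chi_l(g_{z_l})$, where the $\chi_l$ are characters of $F$. Write $\chi_l\circ\varpi=(-1)^{\operatorname{Tr}(x_l\,\cdot)}$, so that $x_l=0$ only when $\chi_l$ is trivial. The character above is then
\[
(u,w)\longmapsto(-1)^{\operatorname{Tr}(u\sum_lx_lz_l)}\prod_l\chi_l(w).
\]
There are $q^{m-1}$ tuples $(\chi_l)$ with any given product. For each nontrivial tuple, $\sum x_lz_l$ is uniform on $Z$ when $\bz$ is uniform. So any given character of $\cC$ is represented by a nontrivial tuple for at most a fraction $\eta$ of all $\bz$.

We draw two consequences. Applied to the trivial character, this shows that $g_{z_1},\dots,g_{z_m}$ are independent for at least half of all $\bz$. Call these $\bz$ \emph{good}; their entries are distinct. Applied to the other characters, it shows that
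\begin{equation}\label{A9}
n_0^{-m}\sum_\bz\|E_\bz f\|_2^2\le\eta\|f\|_2^2\quad\text{for all $f$ on $\cC$ with mean zero}.\tag{A9}
\end{equation}
Here and in Step 3, norms and inner products refer to the uniform law on $\cC$.

\emph{Step 3: an array with large sample averages.} Assign independent fair signs $\varepsilon(g)$ to the elements of $\cC$, and let $\bar\varepsilon$ be their average. For good $\bz$, each value of $E_\bz\varepsilon$ averages $1/\eta$ signs. By Khintchine's inequality its expected modulus is at least $(\eta/3)^{1/2}$. Also $E|\bar\varepsilon|\le(n_0q)^{-1/2}\le\eta^{1/2}/2$. We can therefore fix the signs so that
\[
n_0^{-m}\sum_{\bz\ \rm good}\|E_\bz(\varepsilon-\bar\varepsilon)\|_1\ge\eta^{1/2}/28.
\]
For good $\bz$ and $\mathbf t\in F^m$, let $\psi(\bz,\mathbf t)$ be the sign of $E_\bz(\varepsilon-\bar\varepsilon)$ on the event $(g_{z_l})_l=\mathbf t$. Put $\psi=0$ for other $\bz$. This array is symmetric in the pairs $(z_l,t_l)$. Define
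\[
\Psi(g)=n_0^{-m}\sum_\bz\psi\big(\bz,(g_{z_l})_l\big).
\]
Its mean $\bar\Psi$ over $\cC$ is also the average of $\psi$ over all $(\bz,\mathbf t)$. By construction,
\[
\|\Psi-\bar\Psi\|_1\ge\langle\Psi-\bar\Psi,\varepsilon\rangle=\langle\Psi,\varepsilon-\bar\varepsilon\rangle\ge\eta^{1/2}/28.
\]
For $f$ with mean zero, \eqref{A9} gives $\langle\Psi,f\rangle\le n_0^{-m}\sum_\bz\|E_\bz f\|_2\le\eta^{1/2}\|f\|_2$. Hence $\|\Psi-\bar\Psi\|_2\le\eta^{1/2}$, and the Paley--Zygmund inequality yields
\begin{equation}\label{A10}
\Pr\{|\Psi(g)-\bar\Psi|\ge\eta^{1/2}/56\}\ge56^{-2}.\tag{A10}
\end{equation}

\emph{Step 4: the design and the kernel.} Let $R$, $n$ and $N\ge2n$ be powers of two, with $n_0=n/(2R)\ge2^m$. Let $q$ be the largest power of two with $q\le N/n$ and $q^{m-1}\le n_0/2$. Then $q\ge2$ and $cK_*/(nR)\le q\le K_*/n$.

Divide the $n$ reference strata into $R$ blocks of $n_0$ strata, leaving $n/2$ spare strata. Identify each stratum in a block with $F\times F'$, where $F'$ is an abelian group of order $N/(nq)$. Draw a reference sample, choose one block uniformly, and replace the selections in that block by an independent uniform element of $\cC\times(F')^Z$. The selections remain uniform and pairwise independent. Thus $\pi_i$ and $\pi_{ij}$ are unchanged, and (C1) and (C2) hold with $c_0=C_0=1$. In the chosen block, the old and new contributions to the estimator are independent with equal means and variances. Averaging over the block gives
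\begin{equation}\label{A11}
E(\hP f-\hP_0f)^2\le(2/R)V_p(\hP_0f)\quad\text{for all }f.\tag{A11}
\end{equation}

Let $Q\subset[0,1/2]^D$ be an open cube of side $\lambda$. Since $Rn_0q\le K_*$, it contains disjoint closed balls of radius $\delta=c\lambda K_*^{-1/D}$ with centres $\xi_j(z,t)$, for $j\le R$, $z\in Z$, $t\in F$. Fix a smooth $\varphi$ supported in the unit ball with $\varphi(0)=1$, and set
\[
h_Q(y_1,\dots,y_m)=\delta^\beta\sum_{j,\bz,\mathbf t}\psi(\bz,\mathbf t)\prod_{l=1}^m\varphi\Big(\frac{y_l-\xi_j(z_l,t_l)}\delta\Big).
\]
The summands have disjoint supports and uniformly bounded $C^\beta$ norms. At most two of them enter any H\"older quotient, so the norm of $h_Q$ is bounded in terms of $m,D,\beta$.

Fix points $o_\pm$ of the unit cube outside $[0,1/2]^D$, and a smooth $\zeta$ vanishing on $[0,1/2]^D$ with $\zeta(o_\pm)=\pm1$. In each spare stratum, give half the units the value $o_+$ and half the value $o_-$. In block $j$, use \eqref{A7} with the sites $\xi_j$ and parameters $(\tau_j,g_j)$, the values ignoring the coordinate $F'$. This defines the family of populations.

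For the kernel $h_Q$, the parameter is a sum over blocks. Block $j$ contributes $A\Psi(g_j)$ if $\tau_j=0$ and $A\bar\Psi$ if $\tau_j=1$, where
\[
A=\delta^\beta(2R)^{-m}\frac{N^m}{N(N-1)\cdots(N-m+1)}\ge\delta^\beta(2R)^{-m}.
\]
Give the $(\tau_j,g_j)$ independent uniform priors. Condition on the chosen block and on the parameters of the other blocks, and apply Lemma \ref{l4} with \eqref{A10}. After averaging, every estimator satisfies, for some population in the family,
\begin{equation}\label{A12}
\Pr\{|\hat\theta-\theta|\ge c_{R,\lambda}(\rho_n-n^{-1/2})\}\ge56^{-2}/2,\tag{A12}
\end{equation}
where $c_{R,\lambda}>0$ does not depend on $n$ or $N$.

\emph{Step 5: part {\rm (b)}.} If $\rho_n\ge2n^{-1/2}$, take $R=1$ and $\lambda=1/2$ in \eqref{A12}. Otherwise use the reference design and the kernel $h_0=m^{-1}\sum_l\zeta(y_l)$. Split each stratum in half, and give each half the value $o_+$ or $o_-$ by an independent fair coin. The $n$ unobserved halves contribute to $\theta$ a sum of $n$ fair signs divided by $2n$, independent of the data. So every estimator errs by at least $cn^{-1/2}$ with probability at least $c$. In both cases, rescaling the kernel by a constant proves (b).

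\emph{Step 6: part {\rm (c)}.} At stage $\nu\ge1$, take $R=2^\nu$ and $Q_\nu=(2^{-\nu-1},2^{-\nu})^D$. Choose $n\ge2^{m+1}R$ so large that $c_{R,\lambda}\ge2/\log n$, and choose $N$ so that $\log N/\log n\to\gamma$. Put $h=h_0+\sum_\nu h_{Q_\nu}$. Since the supports in the series are disjoint and $\delta\to0$, it converges uniformly together with its derivatives up to order $\lceil\beta\rceil-1$. The bound on H\"older quotients in Step 4 then gives $h\in C^\beta$.

On the populations of stage $\nu$, only $h_0$ and $h_{Q_\nu}$ can be nonzero, and $h_0$ contributes zero to $\theta$. Property (i) follows from \eqref{A11}. Since $\beta<\beta^*$, we have $\rho_n\ge n^{-1/2+\epsilon}$ eventually, and (iii) follows from \eqref{A12}.

Next, $v_i=\zeta(y_i)+O(\delta^\beta)$ uniformly in $i$, and $n\hP\zeta$ is a sum of $n/2$ independent fair signs. By (C2), $V_p\{\hP(v-\zeta)\}=o(1/n)$. This proves (C4), and hence (ii). Finally, the pseudo-values are uniformly bounded and $n^*\ge n$. So \eqref{A3} gives $\hat r_{JEL}(\theta)\ge cn(\tP\hat V-\theta)^2$. Applying (iii) to the estimator $\tP\hat V$ proves (iv).
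\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
\emph{Step 1: brackets.} We need a semialgebraic regularity lemma of the kind proved by Fox et al.\ \cite{FPS} and, with the optimal exponent, by Tidor and Yu \cite{TY}. We derive the required form from two published results.
\begin{itemize}
\item For $N$ points in $\mathbb R^D$ and $\ell\ge1$, some nonzero polynomial $g$ of degree at most $\ell$ has at most $CN/\ell^D$ of the points in each component of $\{g\ne0\}$ \cite{GK}. There are at most $C\ell^D$ components.
\item The zero set of a nonzero polynomial of bounded degree in $\mathbb R^j$ meets at most $C\ell^{j-1}$ components of $\{g\ne0\}$, for any polynomial $g$ of degree at most $\ell$ \cite{BB}.
\end{itemize}
Replace each polynomial $f$ defining $h$ by the pair $f\pm\epsilon$, with $\epsilon>0$ small. On the finite set $U^m$, the new polynomials never vanish and their signs determine $h$. We may therefore perturb the $y_i$ individually into generic position without changing these signs. After this, no nonzero polynomial of degree at most $\ell$ vanishes at $\binom{\ell+D}D$ of the points.

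Take $g$ from the first result. Partition $U$ by the components of $\{g\ne0\}$, making each unit on $\{g=0\}$ a singleton. There are at most $C\ell^D$ cells. Let $h^+$ and $h^-$ be the maximum and minimum of $h$ on each product of cells.

Fix $m-j$ of the arguments at such singletons, where $1\le j\le m$. Each defining polynomial is still nonzero in the remaining $Dj$ variables. Apply the second result to $g(y_1)\cdots g(y_j)$. It shows that each defining polynomial changes sign on at most $C\ell^{Dj-1}$ products of components, and each product has $P^j$-mass at most $C\ell^{-Dj}$. Summing over the fixed arguments gives $P^m(h^+\ne h^-)\le C/\ell$. Thus \eqref{br} holds with constant $L$, $a=1/D$ and $b=1/(2D)$; for bounded $K$, constant brackets suffice.

If $D\le2$, then $\kappa\le1$ and \eqref{ab} holds. If $m=2$ and $D\ge3$, take $K=n^{2D/(D+1)}$ in \eqref{A8}. This proves (a).

\emph{Step 2: the design.} It suffices to treat $D=2k-1$ with $k\ge2$, since a zero coordinate can be appended. We exploit integer inner products, as in the lattice constructions for point--hyperplane incidences of Brass and Knauer \cite{BK}.

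Let $Z$ be the set of vectors in $\{1,\dots,M\}^k$ whose coordinates have greatest common divisor one, and put $n_0=|Z|$. The sum of the inverse squares of the primes is less than $1/2$, so $M^k/2\le n_0\le M^k$. Let $q>M^2$ be an odd prime and $F=\mathbb F_q^k$. Two distinct members of $Z$ have a nonzero $2\times2$ minor of modulus less than $M^2$, so they are linearly independent modulo $q$.

Take four families of $n_0$ strata, labelled $0$, $+$, $-$ and spare, each stratum being a copy of $F$. Draw a uniform $k\times k$ matrix $A$ over $\mathbb F_q$. In stratum $z$ of family $0$, select $t=Az$. In stratum $z'$ of both families $\pm$, select $t'=-A^{\top}z'$. In each spare stratum, select one unit uniformly and independently. Then $n=4n_0$ and $\pi_i=n/N$. Selections within each family are pairwise independent, and the spare family is independent of the other three, so (C2) holds with $C_0=3$. The possible selections in families $0,+,-$ form a group $\cC$.

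\emph{Step 3: slabs that the sample always misses.} For $t\in F$, let $[t]\in(-1/2,1/2)^k$ be its centred integer representative divided by $q$. Put
\[
S=z'\cdot[t]+z\cdot[t'].
\]
For selected units, $z'\cdot Az-z\cdot A^{\top}z'=0$ in $\mathbb F_q$, so $S$ is an integer. Hence the event
\begin{equation}\label{A13}
0<S<z_1/M\tag{A13}
\end{equation}
occurs for no selected pair, whatever $A$ is.

Now let $t$ and $t'$ be independent and uniform. As $q\to\infty$, $S$ converges in law to a sum of independent centred uniform variables. The limiting density is symmetric, unimodal, supported in $[-kM,kM]$ and bounded by $1/z_1$. So the limiting probability of \eqref{A13} lies between $z_1/(2kM^2)$ and $1/M$. At least half of $Z$ has $z_1\ge M/4$. Choosing $q$ large enough for each $M$, the proportion $\mu$ of all $(z,t,z',t')$ satisfying \eqref{A13} obeys
\[
c/M\le\mu\le2/M.
\]

\emph{Step 4: realization by distances.} Associate with unit $(z,t)$ of family $0$ the point
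\[
w=(z_2,\dots,z_k,[t])/z_1\in\mathbb R^D.
\]
For each $(z',t')$, the ratio $S/z_1$ is an affine function of $w$, and its last coefficient is $z_k'>0$. Associate with the unit $(z',t')$ the half-space $\{S/z_1>0\}$ in family $+$, and the half-space $\{S/z_1<1/M\}$ in family $-$. Their two indicators add up to one plus the indicator of \eqref{A13}.

Shrink the half-spaces slightly, so that no point lies on a boundary and no membership changes. Then rescale the last coordinate so that the inward unit normals of families $\pm$ lie within $1/10$ of $\pm(0,\dots,0,1)$. Give the unit associated with a point $w$ the value $\delta w$. Give the unit associated with a half-space $\{w\cdot e+\alpha>0\}$, $|e|=1$, the value $(1-\delta\alpha)e$. Since
\[
|\delta w-(1-\delta\alpha)e|^2=1-2\delta(w\cdot e+\alpha)+O(\delta^2),
\]
the kernel reproduces every membership when $\delta$ is small. It equals one within each of the three families, and zero between $+$ and $-$.

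Fix $\vartheta\in(0,1/4)$. In each spare stratum, place $\lfloor\vartheta q^k\rfloor$ units at a point $o_1$ and the rest at a point $o_2$. Take these two points far from each other and from all other values.

Now form the populations \eqref{A7} on families $0,+,-$. Pairs between family $0$ and families $\pm$ contribute $(1+\mu)/8$ to $P^2h$ when $\tau=1$. They contribute $1/8$ when $\tau=0$, for every $g$. All other contributions agree. Hence $\theta_1-\theta_0(g)\ge\mu/8\ge cn^{-1/k}$ for every $g$, and Lemma \ref{l4} proves (b).

\emph{Step 5: part {\rm (c)}.} Use the population with $\tau=1$ and $g=0$. The constants below do not depend on $\vartheta$. Put $h_1(i)=Ph(i,\cdot)$. On family $0$, $h_1=1/2+f/4$. For the two copies of a unit in families $\pm$, which are always sampled together, the values of $h_1$ add up to $3/4+f'/4$. Here $f$ and $f'$ are the conditional proportions satisfying \eqref{A13}. They take values in $[0,1]$ and have mean $\mu\to0$. By (C2), these three families contribute variance $o(1/n)$ to $\hP v=2Gh_1$.

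The spare family contributes a multiple of a centred binomial variable. Therefore (C4) holds, with
\[
nV_p(\hP v)\longrightarrow\vartheta(1-\vartheta)(1-2\vartheta)^2/16.
\]
Since $h_1\ge1/2$ on family $0$ and $h_1\le1/4$ on the spare family, $Pv^2\ge c$. Thus $n^*\ge cn/\vartheta$ for large $n$.

Let $\vartheta_q\le\vartheta$ and $\hat\vartheta$ be the population and sample proportions of spare units at $o_1$. No selected pair satisfies \eqref{A13}, so
\[
|\hP^2h-P^2h+\mu/8|\le|\hat\vartheta-\vartheta_q|/8.
\]
We have $\mu\ge cn^{-1/2}$ and $V_p(\hat\vartheta)\le\vartheta/n_0$. By Chebyshev's inequality and Lemma \ref{l2}, $|\tP\hat V-\theta|\ge cn^{-1/2}$ with probability at least $1-C\vartheta-o(1)$. The pseudo-values are uniformly bounded, so \eqref{A3} gives $\hat r_{JEL}(\theta)\ge c/\vartheta$ on that event. Taking $\vartheta$ small proves (c).
\end{proof}

\end{document}
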